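# Service Placement beyond 1 − 1/e with Heterogeneous Sizes and Submodular Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge computing system must place services of different sizes on $m$ nodes of different capacities so as to maximize the total reward. Pasteris, Wang, Herbster and He gave a deterministic $(1-1/e)/4$-approximation. The best previous ratio, $1-1/e+\Theta(1/m)$, comes from separable assignment. We give a deterministic polynomial-time algorithm with ratio $1-1/e+\Omega(1/\sqrt m)$ on all instances. If some optimal placement has at most $K$ replicas of each service, it also achieves $1-1/e+\Omega(1/K)$. With randomization, both guarantees extend to arbitrary monotone submodular rewards per service, given by value oracles. In that model they are nearly optimal among all algorithms with a fixed polynomial query bound. The term $1/K$ is tight up to a constant factor, and the term $1/\sqrt m$ up to a logarithmic factor.

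## I. Introduction

An edge node can host only a few of the services that users request. Services differ in size, nodes differ in capacity, and a user's reward depends on the node that serves it. Pasteris et al. [1] formalized this as general service placement (GSP). Their deterministic algorithm has ratio $(1-1/e)/4$. If every size is at most $\beta<1$ times every capacity, it also has ratio $1-e^{-(1-\sqrt\beta)^2}$.

As noted in [1], GSP is a separable assignment problem. The linear programming (LP) algorithm of Fleischer et al. [2] therefore comes arbitrarily close to
$$1-(1-1/m)^m=1-1/e+\Theta(1/m)$$
on $m$ nodes. To our knowledge, this is the best published guarantee. No constant above $1-1/e$ is achievable on all instances unless P = NP [3]. Feige and Vondrák [4] did obtain such a constant for generalized assignment, which corresponds to one user per service. This leaves open how far above $1-1/e$ one can go when services are shared and replicated.

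Our algorithm first fills about half of the nodes at random. On the other nodes, it favors the services that were unlucky. Heterogeneous sizes obstruct both steps, because a tight packing can tie the fate of one service to that of many others. We remove the obstruction with two repacking theorems.

Our contributions are as follows.

1. We obtain the ratio $1-1/e+\Omega(1/\sqrt m)$ for GSP, deterministically and for all sizes and capacities.
2. We obtain $1-1/e+\Omega(1/K)$ against the best placement with at most $K$ replicas per service. Thus $1-1/e$ is beaten by a constant whenever each service has a bounded number of users.
3. With randomization, we extend both results to monotone submodular rewards per service. This model includes submodular welfare with $m$ items.
4. In this model, we show that a fixed polynomial number of value queries cannot give more than $1-1/e+O(\log m/\sqrt m)$, or more than $1-1/e+O(1/K)$.

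The constants in the $\Omega$-terms are very small, so the improvement is theoretical.

## II. Problem Formulation

### A. General Service Placement

Let $S$ be the set of services and $V=\{1,\dots,m\}$ the set of nodes. Service $i$ has size $s_i$ and node $j$ has capacity $c_j$. All our proofs also allow sizes that depend on the node.

A *configuration* of $j$ is a set of services of total size at most $c_j$. A *placement* assigns to each service $i$ a set $X_i\subseteq V$ of *replicas*. It is feasible if every node hosts a configuration. Its reward is $\sum_i f_i(X_i)$.

In GSP, each user $k$ requests one service and has a reward $\hat r_k(j)\ge0$ at each node $j$. Then $f_i(X)=\sum_k\max_{j\in X}\hat r_k(j)$, summed over the users of $i$. By [1, Theorem 2], we can rewrite this in polynomial time as
$$f_i(X)=\sum_k r_k\,\mathbf 1[X\cap W_k\ne\emptyset],\qquad r_k\ge0,\quad W_k\subseteq V. \tag{1}$$

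### B. Submodular Service Placement

In *submodular service placement* (SSP), each $f_i$ is a monotone submodular function with $f_i(\emptyset)=0$, given by a value oracle. GSP is a special case. Let $R_K$ be the largest reward of a feasible placement with $|X_i|\le K$ for all $i$. In particular, $R_m$ is the optimum.

**Theorem 1.** *There are an absolute constant $c>0$ and a randomized polynomial-time algorithm with the following property. Given an SSP instance and an integer $1\le K\le m$, it returns a feasible placement of expected reward at least*
$$\Big(1-\frac1e+\frac{c}{\min\{K,\sqrt m\}}\Big)R_K .$$
*For GSP, the algorithm can be made deterministic.*

The degree of the polynomial does not depend on $K$, so all values of $K$ can be tried. The output may have more than $K$ replicas of a service. If every service of a GSP instance has at most $K$ users, then $R_K=R_m$.

**Theorem 2.** *Fix an integer $d\ge1$ and a randomized SSP algorithm that makes at most $m^d$ value queries. For every sufficiently large $K$, there are instances with unit sizes, unit capacities and $R_K=R_m$ on which its expected ratio is at most*

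* *$1-1/e+O(d\log m/\sqrt m)$, where $m=K^2$;*
* *$1-1/e+O(d/K)$, where $m=K^4$.*

**Outline.** Section III gives the fractional step, which is used twice. Sections IV and V describe the two stages. Section VI proves Theorems 1 and 2, and Section VII discusses related work.

## III. Continuous Greedy Step

Fix $K$, and let $(O_i)$ attain $R:=R_K$. We only ever consider pairs $(i,j)$ such that $i$ fits on $j$. Every value $f_i(X)$ that occurs is therefore at most $mR$.

Let $P_j$ be the convex hull of the indicator vectors of the configurations of $j$. It is down-closed. Define
$$Q=\Big\{x:\ (x_{ij})_i\in P_j\ \ \forall j,\quad \sum_jx_{ij}\le K\ \ \forall i\Big\}.$$
A nonnegative linear function can be maximized over $Q$ within a factor $1-\varepsilon$, in time polynomial in the input size and $1/\varepsilon$. The solution comes with an explicit distribution on configurations for each node. Indeed, this is the LP of [2] with right-hand side $K$ in the service constraints. As there, dual separation is a knapsack problem, which has a fully polynomial approximation scheme (FPTAS).

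Write $f_i(j\mid X)=f_i(X\cup\{j\})-f_i(X)$. Let $F_i$ be the multilinear extension of $f_i$, and put $F(x)=\sum_iF_i(x_i)$. Each $\partial_jF_i$ is nonnegative, independent of coordinate $j$, and nonincreasing in the other coordinates.

We need a form of continuous greedy [5] in which each service advances at its own random rate. It uses the exponential parametrization of [6] and time-dependent weights in the spirit of [7].

**Theorem 3.** *For each $i$, let $(A_i,\tau_i)$ be an efficiently samplable random pair with $A_i\subseteq V$ and $\tau_i\in[0.9,1.1]$. Given this pair and a vector $z$, let $B_i$ contain each node $j$ independently with probability $1-e^{-\tau_iz_{ij}}$. For $0<L\le1$, we can find $z\in LQ$ such that, with probability at least $1-\varepsilon$,*
$$\sum_i\mathbb E f_i(A_i\cup B_i)\ \ge\ R-\sum_i\mathbb E\big[e^{-\tau_iL}\big(f_i(O_i)-f_i(A_i)\big)\big]-\varepsilon R .$$
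*The running time is polynomial in the input size and $1/\varepsilon$.*

*Proof.* Define
$$\Phi(t,z)=\sum_i\mathbb E\big[e^{-\tau_i(L-t)}\big(f_i(O_i)-f_i(A_i\cup B_i)\big)\big].$$
The weights
$$w_{ij}:=-\frac{\partial\Phi}{\partial z_{ij}}=\mathbb E\big[\tau_ie^{-\tau_i(L-t)}f_i(j\mid A_i\cup B_i)\big]$$
do not depend on $(O_i)$ and can be estimated by sampling. Since $\sum_{j\in O_i}f_i(j\mid X)\ge f_i(O_i)-f_i(X)$, we have
$$\max_{v\in Q}w\cdot v\ \ge\ \sum_i\sum_{j\in O_i}w_{ij}\ \ge\ \partial\Phi/\partial t.$$

Start at $(0,0)$ and take steps $(\Delta,\Delta v)$, where $v\in Q$ maximizes $w\cdot v$ up to an additive error $\Delta R$. All second derivatives of $\Phi$ are bounded by $\mathrm{poly}(|S|,m)R$. Hence each step increases $\Phi$ by at most $\Delta^2\,\mathrm{poly}(|S|,m)R$. An inverse-polynomial $\Delta$ gives $\Phi(L,z)\le\Phi(0,0)+\varepsilon R$, which is the claim. ∎

Both stages use the parameters
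$$\kappa=\min\{K,\lfloor\sqrt m\rfloor\},\quad T=C_0\kappa,\quad a=\frac1{20T},\quad L=\frac12+a,\quad \gamma=\frac{8000\sqrt\kappa}{T},\quad\varepsilon=\gamma^2 .$$
Here $C_0$ is a large absolute integer constant, so that $T\ge100$ and $\gamma\le0.1$. Constants hidden in $O(\cdot)$ do not depend on $C_0$. Sampling failures cost $O(\varepsilon)R$ in expectation, and we account for them in Section VI.

## IV. First Stage: Slot Allocation

Apply Theorem 3 with $A_i=\emptyset$, $\tau_i=1$ and time horizon $1/2$. This gives $x\in Q$ with
$$F(p^*)\ge(1-e^{-1/2}-\varepsilon)R,\qquad p^*_{ij}:=1-e^{-x_{ij}/2}. \tag{2}$$
The first stage uses each node with probability only $1/2-a$. It makes up for the shortfall by recording how lucky each service was.

### A. Creating Slots

A *slot* is a pair of services, exactly one of which will be hosted. A *layout* of a node consists of some slots and some *fixed* services, with no service occurring twice. The size of a slot is that of its larger service. The total size of a layout must not exceed the capacity, so every choice within the slots is feasible.

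The next proof combines the shifting idea of [8] with the idea of moving several items as one container [9].

**Theorem 4.** *From configurations $C_1,\dots,C_T$ of a node, we can construct $T+2$ layouts in polynomial time such that:*

* *a service in exactly one $C_t$ occurs in exactly two layouts, both times in a slot;*
* *a service in $n\ne1$ of the $C_t$ occurs in exactly $n$ layouts, each time fixed.*

*One slot may contain a dummy service of size and reward zero.*

*Proof.* Regard the configurations as bins. List the services that occur exactly once as $i_1,\dots,i_{2r}$, by nonincreasing size. If their number is odd, first add the dummy to $C_1$.

Make two copies of each slot $\{i_{2h-1},i_{2h}\}$. For $h\ge2$, put the copies in the places of $i_{2h-2}$ and $i_{2h-1}$. For $h=1$, put one copy in the place of $i_1$ and the other in a new bin. Vacate the place of $i_{2r}$. All $T+1$ bins respect the capacity.

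The two copies of a slot may now share a bin. Let the *container* of a bin consist of one copy of each slot that the bin holds twice. Order the bins by nonincreasing container size and put a new empty bin in front. Move every container to the preceding bin. Each old bin receives no more than it gives away, and the two copies of every slot end up in different bins. ∎

### B. Probability Distribution

**Procedure of the first stage.** Each node $j$ independently does the following.

1. With probability $L$, it *waits*, and its layout is empty.
2. Otherwise, it draws independent configurations $C_1,\dots,C_T$ with marginals $(x_{ij})_i$. With probability $19/20$, its layout is $C_1$ with all services fixed. With probability $1/20$, its layout is a uniformly random one from Theorem 4.
3. For each slot, it chooses one of the two services uniformly as the *owner*.

Each real service $i$ has $\kappa$ independent fair coins with values $\pm1$. Its first $\kappa$ owned slots, in node order, use these coins in turn. Some coins may remain unused. Every other slot has a private fair coin. The owner wins a slot if the coin is $+1$, and the other service wins it otherwise.

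Let $A_i$ be the set of nodes that now host $i$. Let $p_{ij}=\Pr[j\in A_i]$, and let $\phi_{ij}$ be the probability that $i$ owns a slot at $j$. Theorem 4 gives
$$p_{ij}=\Big(\frac12-a\Big)\Big(1-\frac1{10(T+2)}\Big)x_{ij},\qquad \phi_{ij}=\frac{\frac12-a}{20}\cdot\frac{T}{T+2}\,x_{ij}(1-x_{ij})^{T-1}.$$
Since $u(1-u)^{T-1}\le0.4/T$ on $[0,1]$, it follows that
$$\Big(\frac12-2a\Big)x_{ij}\le p_{ij}\le\frac12,\qquad \frac{x_{ij}(1-x_{ij})^{T-1}}{50}\le\phi_{ij}\le\min\Big\{\frac{x_{ij}}{40},\frac1{100T}\Big\}. \tag{3}$$
In particular,
$$\sum_j\phi_{ij}\le\min\Big\{\frac K{40},\frac m{100T}\Big\}\le\frac\kappa2. \tag{4}$$

### C. Signals

Let $\sigma_i$ be the sum of all $\kappa$ coins of $i$. Let $\bar\sigma_i$ be $\sigma_i$ clipped to $[-200\sqrt\kappa,200\sqrt\kappa]$. The *signal* of $i$ is
$$\theta_i=40\bar\sigma_i/T.$$
The signals are symmetric and lie in $[-\gamma,\gamma]$. They are independent of each other and of all choices in steps 1–3.

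**Theorem 5.** $\displaystyle\sum_i\mathbb E\big[e^{L\theta_i}f_i(A_i)\big]\ge\big(1-e^{-1/2}-0.001/T-\varepsilon\big)R.$

*Proof.* Fix $i$. Let $Y_j$ be $1$ if $i$ is fixed at $j$, $1/2$ if it is in a slot at $j$, and $0$ otherwise. Let $I_j$ indicate that $i$ owns a slot at $j$. The pairs $(Y_j,I_j)$ are independent, and $\mathbb EY_j=p_{ij}$.

Given steps 1–3, a coin of $i$ used at node $j$ contributes $\frac12\partial_jF_i(Y)$ to $\mathbb E[\sigma_if_i(A_i)]$. An unused coin contributes zero. The indicator that $j$ uses one of the $\kappa$ coins is at least $I_j(1-\sum_{j'\ne j}I_{j'}/\kappa)$.

Conditioning on $I_{j'}=1$ sets $Y_{j'}=1/2\ge p_{ij'}$. Thus, for $j'\ne j$,
$$\mathbb E[I_jI_{j'}\partial_jF_i(Y)]\le\phi_{ij}\phi_{ij'}\partial_jF_i(p_i).$$
Together with (4), this gives
$$\mathbb E[\sigma_if_i(A_i)]\ge\frac14\sum_j\phi_{ij}\partial_jF_i(p_i).$$

To account for clipping, apply Lemma 1 of the Appendix, conditioned on everything except the $\kappa$ coins of $i$. We obtain
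$$\mathbb E[\theta_if_i(A_i)]\ge\frac{10}T\sum_j\phi_{ij}\partial_jF_i(p_i)-\frac{0.001}TF_i(p_i).$$
Using $e^u\ge1+u$ and $1/2\le L\le1$, the sum in the theorem is at least
$$\Big(1-\frac{0.001}T\Big)\Big(F(p)+\frac5T\sum_{i,j}\phi_{ij}\partial_jF_i(p_i)\Big). \tag{5}$$

On $[0,1]$ we have $1-e^{-u/2}\le u/2-u^2/10$. By (3) and Bernoulli's inequality,
$$p^*_{ij}-p_{ij}\le\frac{x_{ij}(1-Tx_{ij})}{10T}\le\frac5T\phi_{ij}.$$
Monotonicity and submodularity give
$$F(p^*)\le F(p)+\sum_{i,j}(p^*_{ij}-p_{ij})^+\partial_jF_i(p_i).$$
So the second factor in (5) is at least $F(p^*)$, and (2) completes the proof. ∎

## V. Second Stage: Rate Adjustment

Give service $i$ the rate $\tau_i=1-\theta_i$, so that unlucky services advance faster. Apply Theorem 3 to the pairs $(A_i,\tau_i)$ with horizon $L$. The resulting $z\in LQ$ is computed from the distribution of these pairs, before the first stage is actually drawn.

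Let $\Psi=\sum_i\mathbb Ef_i(A_i\cup B_i)$. We have $\mathbb Ee^{L\theta_i}\le\cosh\gamma\le1+\gamma^2$. Theorems 3 and 5 therefore give
$$\frac\Psi R\ \ge\ 1-e^{-1-a}-\frac{0.001}T-3\gamma^2\ \ge\ 1-\frac1e+\frac{0.017}T-3\gamma^2. \tag{6}$$
(We may assume $R>0$.) It remains to realize $\Psi$ on the waiting nodes without exceeding their capacities.

### A. Feasibility

Put $y_{ij}=1-e^{-\tau_iz_{ij}}$. The rates deviate from $1$ by up to $\gamma$, but accommodating them costs only $O(\gamma^2)$ on average.

To state this precisely, order the services that fit on $j$ by nonincreasing size. Define
$$d_{ij}=\begin{cases}-\theta_iz_{ij}-z_{ij}^2/8&\text{if }z_{ij}\le8\gamma,\\0&\text{otherwise,}\end{cases}\qquad h_j=\max_{n\ge0}\sum_{i\le n}d_{ij},\qquad H_j=h_j+4608\gamma^2 .$$

**Theorem 6.** *For every outcome of the signals, $(y_{ij})_i\in(L+H_j)P_j$. Moreover, $\mathbb EH_j=O(\gamma^2)$.*

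*Proof.* We drop the index $j$. Put $v_i=2\gamma z_i+d_i$, so that $0\le v_i\le3\gamma z_i$. Since $1-e^{-u}\le u-u^2/3$ on $[0,1]$, both cases of the definition of $d_i$ give
$$y_i\le(1-\theta_i)z_i-z_i^2/4\le(1-2\gamma)z_i+v_i-z_i^2/8. \tag{7}$$

Write $2\gamma z$ as a combination of configurations of total weight $2\gamma L$. Add weight $h$ of the configuration that holds only the largest service, and call the resulting vector $u$. Every prefix sum of $u$ is at least the corresponding prefix sum of $v$. Hence there are numbers $t_{ii'}\ge0$, for $i\le i'$, with
$$\sum_{i'}t_{ii'}\le u_i,\qquad \sum_it_{ii'}=v_{i'}.$$

Replace each occurrence of $i$ by $i'$ with probability $t_{ii'}/u_i$, and delete it with the remaining probability. No size increases. This expresses $v$ as a combination of *multisets* that fit on the node, of total weight $2\gamma L+h$.

Lemma 2 of the Appendix removes the repetitions. Take $\omega=1152\gamma^2$, so that $16v_i^2/\omega\le z_i^2/8$. The lemma gives
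$$\big((v_i-z_i^2/8)^+\big)_i\in(2\gamma L+h+4608\gamma^2)P.$$
The first claim now follows from (7).

For the second claim, let $\lambda=1/(4\gamma^2)$. If $z_i\le8\gamma$, then
$$\mathbb Ee^{\lambda d_i}\le\exp(\lambda^2\gamma^2z_i^2/2-\lambda z_i^2/8)=1.$$
Otherwise $d_i=0$. Thus $\exp(\lambda\sum_{i\le n}d_i)$ is a nonnegative supermartingale. Its maximal inequality gives $\Pr[h\ge s]\le e^{-\lambda s}$, so $\mathbb Eh\le4\gamma^2$. ∎

### B. Placing Services

For waiting nodes $j$, set
$$\pi_{ij}=y_{ij}/L\le1,\qquad \pi'_{ij}=y_{ij}/(L+H_j).$$
For other nodes, set both to zero. Define
$$J=\sum_iF_i(\mathbf 1_{A_i}+\pi_i),\qquad J'=\sum_iF_i(\mathbf 1_{A_i}+\pi'_i).$$

**Procedure of the second stage.** Start from the fractional placement $(\mathbf 1_{A_i}+\pi'_i)_i$ and visit the waiting nodes in turn. The function $F$ is affine in the vector of the current node $j$. Replace this vector by a configuration that nearly maximizes the affine function, using the knapsack FPTAS.

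By Theorem 6, the replaced vector lies in $P_j$, so some configuration is at least as good. With inverse-polynomial accuracy in the coefficients and the FPTAS, the procedure returns a feasible placement of reward at least $J'-\varepsilon R$.

**Theorem 7.** $\displaystyle\mathbb EJ'\ge\Big(1-\frac1{50T}-O(\gamma^2)\Big)\Psi.$

*Proof.* We first compare $J$ with $\Psi$. Fix $i$. Its *state* at a node is one of the following: absent from the layout, fixed, in its own slot, or in another service's slot. Let $D_i$ be the set of nodes where $i$ is not absent.

Given steps 1–3, the law of $(A_i,\theta_i)$ depends only on these states. Condition on the states and on $(A_i,\theta_i)$. The nodes outside $D_i$ then wait independently, each with probability $L/\Pr[j\notin D_i]\ge L$. Hence
$$\mathbb EF_i(\mathbf 1_{A_i}+\pi_i)\ge\mathbb Ef_i\big(A_i\cup(B_i\setminus D_i)\big).$$
By submodularity,
$$f_i(A_i\cup B_i)-f_i\big(A_i\cup(B_i\setminus D_i)\big)\le\sum_{j\in B_i}\mathbf 1[i\text{ is in a slot at }j]\;f_i\big(j\mid B_i\cap\{1,\dots,j-1\}\big).$$
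Each indicator has mean $2\phi_{ij}\le1/(50T)$. It is independent of $B_i$, because $\theta_i$ is independent of the layouts. The marginals on the right sum to $f_i(B_i)\le f_i(A_i\cup B_i)$. Therefore
$$\mathbb EJ\ge\Big(1-\frac1{50T}\Big)\Psi. \tag{8}$$

We next compare $J'$ with $J$, for any fixed outcome of steps 1–3. Let $\pi^-$ be $\pi$ with every rate replaced by $0.9$. It does not depend on the coins, and $\pi^-\le\pi\le2\pi^-$. Let $\pi_i^{-,j}$ be $\pi^-_i$ with coordinates $j,\dots,m$ set to zero. Put
$$M_j=\sum_i\pi^-_{ij}\,\partial_jF_i(\pi_i^{-,j}).$$
By telescoping, $\sum_jM_j=F(\pi^-)\le J$.

Lower $\pi$ to $\pi'$ one node at a time, from node $m$ down to node $1$. Coordinate $(i,j)$ falls by at most $\pi_{ij}H_j/L\le4H_j\pi^-_{ij}$. At that moment its partial derivative is at most $\partial_jF_i(\pi_i^{-,j})$. Thus
$$J'\ge\Gamma:=J-4\sum_jH_jM_j,\qquad \mathbb E_{\rm coins}\Gamma\ge(1-O(\gamma^2))\,\mathbb E_{\rm coins}J, \tag{9}$$
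where the second inequality uses Theorem 6. Combining (8) and (9) proves the claim. ∎

## VI. Overall Algorithm

### A. Combining the Stages

The algorithm computes $x$, then computes $z$, and then runs the two stages. Since $T=O(C_0\sqrt m)$ and $1/\varepsilon$ is polynomially bounded, it takes polynomial time.

By (6) and Theorem 7, its expected reward divided by $R$ is at least
$$\Big(1-\frac1{50T}\Big)\Big(1-\frac1e+\frac{0.017}T\Big)-O(\gamma^2)\ \ge\ 1-\frac1e+\frac{0.004}T-O(\gamma^2).$$
The error term includes all sampling failures. Now $T\gamma^2=8000^2/C_0$. For large $C_0$, the ratio is therefore at least $1-1/e+0.003/(C_0\kappa)$. This proves the randomized part of Theorem 1.

### B. A Deterministic Algorithm for GSP

As in [1], we use conditional expectations. By (1), the weights $w_{ij}$ and the expectation of $J$ reduce to sums over a service $i$, a set $W_k$, and a value $s$ of $\sigma_i$. Each term is the expectation of $\mathbf 1[\sigma_i=s]$ times a product with one factor per node. Given $s$, that factor depends only on whether the node waits and whether it lies in $A_i$.

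A dynamic program evaluates such a term. It scans the nodes, recording how many of the $\kappa$ coins have been used and their sum. So $x$, $z$ and the final rounding need no sampling. The remaining choices are fixed in two phases.

*Layouts.* Fix the random choices in steps 1–3 one at a time, never decreasing the conditional expectation of $J$. Each choice has polynomially many outcomes. After any partial fixing, the nodes remain independent. The number of configurations containing $i$ at a node is then a constant plus a binomial variable. Hence the probabilities needed by the dynamic program remain computable.

*Coins.* Inequality (9) holds for the layouts just fixed. Fix the coins one at a time, never decreasing the conditional expectation of $\Gamma$. The only new quantities are the expectations of the $h_j$. After any partial fixing, the increments $d_{ij}$ remain independent over $i$, and each has at most $\kappa+1$ values. Round them to an inverse-polynomial grid. The law of $h_j$ then follows from the backward recursion $h\leftarrow\max\{0,d_{ij}+h\}$.

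There are polynomially many decisions. Inverse-polynomial precision therefore keeps the total numerical loss below $\varepsilon R$, and the bound of Section VI-A holds deterministically. This completes the proof of Theorem 1. ∎

### C. Instances with Few Nodes

Theorem 1 improves on [2] once $m$ exceeds an absolute constant $m_0$. For $m\le m_0$, standard enumeration [10] gives ratio $0.9$ as follows.

Guess the $10m$ most rewarding pairs $(i,X_i)$ of an optimum, or all pairs if there are fewer. For the other services, solve the LP that chooses one set per service subject to the remaining capacities. Allow only sets whose reward is at most the smallest guessed reward. A basic optimum has at most $m$ fractional services, and dropping them loses at most $R_m/10$.

Since $1-(1-1/m)^m\le3/4$ for $m\ge2$, we obtain the following.

**Corollary 8.** *There is an absolute constant $c'>0$ such that GSP has a deterministic polynomial-time algorithm with ratio at least $1-(1-1/m)^m+c'/\sqrt m$ for every $m\ge2$.*

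### D. A Bad Example for Value-Query Algorithms

We prove Theorem 2 by the hidden-set method of [11], [12]. Take $q$ unit-size services and $m=qK$ unit-capacity nodes. Let $O_1,\dots,O_q$ be a uniformly random partition of $V$ into sets of size $K$. For an integer $1\le\ell\le K/2$, define
$$\psi(u)=\begin{cases}e^{-u/K},&0\le u\le\ell,\\ e^{-\ell/K}\big(1-(u-\ell)/K\big),&\ell\le u\le K.\end{cases}$$
This function is positive, decreasing and convex, and $\psi(u)\le e^{-u/K}$. Put
$$f_i(X)=\min\big\{1-\ell/K,\ 1-\psi(|X\cap O_i|)\,e^{-|X\setminus O_i|/K}\big\},$$
$$f^0(X)=\min\big\{1-\ell/K,\ 1-e^{-|X|/K}\big\}.$$
A product of nonnegative, nonincreasing supermodular functions is supermodular, so each $f_i$ is monotone and submodular. Since $\psi(K)\le\ell/K$, we have $R_K=R_m=q(1-\ell/K)$.

The values $f_i(X)$ and $f^0(X)$ can differ only if $|X|<K\ln K$ and $|X\cap O_i|>\ell$. For fixed $i$ and $X$, they therefore differ with probability at most
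$$\delta=\Big(\frac{eK\ln K}{\ell q}\Big)^{\ell}.$$

Fix the algorithm's random bits and run it with every oracle equal to $f^0$. Except with probability $(m^d+q)\delta$, the true functions agree with $f^0$ on all its queries and on its $q$ output sets. In that case its reward is at most $q(1-1/e)$, by concavity and $\sum_i|X_i|\le qK$. Hence, for some partition, its expected ratio is at most
$$1-1/e+2\ell/K+2m^d\delta.$$
For the first claim, take $q=K$ and $\ell=\lceil(2d+8)\ln K\rceil$. For the second, take $q=K^3$ and $\ell=4d+1$. In both cases $m^d\delta\le1/K$, and $\ell\le K/2$ for large $K$. ∎

## VII. Related Work

The closest results are those of [2] and [4]. The rounding in [2] treats the nodes independently. Its advantage over $1-1/e$ is only of order $1/m$ when a user's fractional coverage is spread evenly over all nodes. Continuous greedy [5] gives $1-1/e-\varepsilon$ for separable assignment and for submodular welfare. With $K=1$ and node-dependent sizes, Theorem 1 recovers the existence of the constant improvement for generalized assignment in [4]. The improvement for submodular welfare in [4] needs demand queries, which Theorem 2 does not cover.

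Other improvements over $1-1/e$ restrict the instance differently. Shanmugam et al. [13] treat equal-size files when each user reaches few caches. Bhore, Chan and Manurangsi [14] treat geometric maximum coverage. They also secure an early advantage and preserve it with a greedy continuation. For metric facility location with $m$ facilities, Hajiaghayi, Mahdian and Mirrokni [15] obtain a second-order term of order $1/\sqrt m$ in the integrality gap.

The slots of [1] are size classes that secure feasibility. Ours create independent randomness for each service. Our rates then induce negative correlation between the two stages. Negative correlation was used to beat independent rounding in scheduling by Bansal, Srinivasan and Svensson [16].

## VIII. Conclusion

Service placement with arbitrary sizes admits the ratio $1-1/e+\Omega(1/\min\{K,\sqrt m\})$ against placements with at most $K$ replicas per service. The algorithm is deterministic for GSP and randomized for submodular rewards. For value oracles, the order $1/K$ is optimal, and a logarithmic gap remains for $1/\sqrt m$. Theorem 2 does not apply to explicitly given GSP instances, where a larger second-order term may still be possible.

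## References

[1] S. Pasteris, S. Wang, M. Herbster, T. He, "Service placement with provable guarantees in heterogeneous edge computing systems," INFOCOM 2019; arXiv:1906.07055.

[2] L. Fleischer, M. Goemans, V. Mirrokni, M. Sviridenko, "Tight approximation algorithms for maximum separable assignment problems," *Math. Oper. Res.*, 2011.

[3] S. Khot, R. Lipton, E. Markakis, A. Mehta, "Inapproximability results for combinatorial auctions with submodular utility functions," *Algorithmica*, 2008.

[4] U. Feige, J. Vondrák, "Approximation algorithms for allocation problems: Improving the factor of 1 − 1/e," FOCS 2006.

[5] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

[6] M. Feldman, J. Naor, R. Schwartz, "A unified continuous greedy algorithm for submodular maximization," FOCS 2011.

[7] M. Feldman, "Guess free maximization of submodular and linear sums," *Algorithmica*, 2021.

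[8] W. Fernandez de la Vega, G. Lueker, "Bin packing can be solved within 1 + ε in linear time," *Combinatorica*, 1981.

[9] R. Hoberg, T. Rothvoss, "A logarithmic additive integrality gap for bin packing," SODA 2017.

[10] A. Frieze, M. Clarke, "Approximation algorithms for the m-dimensional 0–1 knapsack problem," *European J. Oper. Res.*, 1984.

[11] G. Nemhauser, L. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Math. Oper. Res.*, 1978.

[12] V. Mirrokni, M. Schapira, J. Vondrák, "Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions," EC 2008.

[13] K. Shanmugam, N. Golrezaei, A. Dimakis, A. Molisch, G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, 2013.

[14] S. Bhore, T. Chan, P. Manurangsi, "Approximation algorithms for geometric maximum coverage," arXiv:2607.29160.

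[15] M. Hajiaghayi, M. Mahdian, V. Mirrokni, "Metric facility location at the approximation threshold," arXiv:2611.35229.

[16] N. Bansal, A. Srinivasan, O. Svensson, "Lift-and-round to improve weighted completion time on unrelated machines," STOC 2016.

## Appendix: Required Lemmas

**Lemma 1.** *Let $f$ be a nonnegative monotone submodular function on $\kappa$ elements, and let $X$ be a uniformly random subset. Let $\sigma=2|X|-\kappa$, and let $\bar\sigma$ be $\sigma$ clipped to $[-200\sqrt\kappa,200\sqrt\kappa]$. Then*
$$\mathbb E[(\sigma-\bar\sigma)f(X)]\le\mathbb Ef(X)/40000.$$

*Proof.* The function $g(n)=\mathbb E[f(X)\mid|X|=n]$ is nonnegative, nondecreasing and concave. Thus $g(n)\ge(n/\kappa)g(\kappa)$, which implies $g(\kappa)\le2\,\mathbb Ef(X)$. For $n\ge\kappa/2$ and $s=2n-\kappa$, concavity also gives
$$g(n)-g(\kappa-n)\le\frac sn\,g(n)\le\frac{4s}\kappa\,\mathbb Ef(X).$$
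Pairing the outcomes $\sigma=s$ and $\sigma=-s$, we obtain
$$\mathbb E[(\sigma-\bar\sigma)f(X)]\le\frac2\kappa\,\mathbb E\big[|\sigma|\,|\sigma-\bar\sigma|\big]\,\mathbb Ef(X).$$
To finish, use $(s-b)^+\le4s^3/(27b^2)$ with $b=200\sqrt\kappa$, together with $\mathbb E\sigma^4\le3\kappa^2$. ∎

**Lemma 2.** *Let $v$ be a nonnegative combination, of total weight $\Lambda$, of the multiplicity vectors of finitely many multisets that fit on node $j$. Then, for every $\omega>0$,*
$$\big((v_i-16v_i^2/\omega)^+\big)_i\in(\Lambda+4\omega)P_j.$$

*Proof.* Call the multisets bins, and suppose that all multiplicities are at most $n\ge2$. We reduce this bound to $n'=n-\lceil n/3\rceil$.

The *excess* of a bin consists of all copies of each service beyond the first $n'$. Arrange the bins along a line, with lengths equal to their weights, in nonincreasing order of the total size of their excess. Cut the line into windows of length $W=\omega/\sqrt n$, splitting bins where necessary. Put one additional window of empty bins in front.

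Every bin gives up its excess. It receives the excess found at a uniformly random point of the next window, or nothing if that point lies past the end of the line. The random choice is implemented by splitting the bin's weight. By the ordering, every bin still fits. The total mass of each service is unchanged. Now truncate all multiplicities at $n'$.

A bin receives at most $\lceil n/3\rceil$ copies of $i$. Truncation can therefore affect $i$ only in bins that already held at least
$$n'-\lceil n/3\rceil+1\ge n/4$$
copies of it. These bins have total weight at most $4v_i/n$. Each receives at most $v_i/W$ copies of $i$ in expectation. The mass of $i$ thus falls by at most $4v_i^2/(\omega\sqrt n)$, while the total weight grows by $\omega/\sqrt n$.

Repeat until all multiplicities are at most $1$. Masses never increase, so the same bounds hold in every round. Since $n'\le2n/3$, the sum of $n^{-1/2}$ over all rounds is at most $2^{-1/2}/(1-\sqrt{2/3})<4$. The claim follows because $P_j$ is down-closed. ∎
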